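# Treewidth and the Bias of Combined Least Squares Fits in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical least squares estimator (GLSE) estimates a large regression without bias by adding and subtracting small least squares fits. We ask how small these fits can be when the covariates are Gaussian and Markov with respect to a graph with $v$ vertices and treewidth $t$. A sum of fits on at most $k$ vertices, with fixed real weights, can be unbiased over the model if and only if $k>t$. When each vertex carries a sufficiently large block of covariates, the worst relative bias of any convex average of fits equals a weighted Lovász number. For such blocks there are designs in which every regression on $t$ vertices explains an arbitrarily small share of the signal, so that bounded data-dependent weights also fail. Some regression on at most $t+1$ vertices always explains a share of at least $1/v$. With two covariates per vertex, a signal can still be hidden from all sets of $t/\mathrm{polylog}\,t$ vertices. With one covariate per vertex we prove comparable bounds for planar graphs and bounded-degree expanders, and show that the exact threshold can be below $t$.

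**Keywords:** graphical model, unbiased estimation, model averaging, treewidth, Lovász number, suppressor variables

## 1. Introduction

Suppose that $n$ independent observations give a response vector $y$ and a covariate matrix $\mathbf x$, related by

$$y=\mathbf x\beta+\epsilon. \tag{1}$$

For a set $A$ of covariates, let $\hat\beta_A$ be the least squares fit of $y$ on $A$, filled up with zeros. When the covariates follow a decomposable graph with cliques $C$ and separators $S$, the GLSE of Aldahmani and Dai (2015) is $\sum_C\hat\beta_C-\sum_S\hat\beta_S$. For Gaussian covariates the omitted-variable biases cancel, and $n$ only has to exceed the size of the largest clique.

The GLSE belongs to the family

$$\hat\beta^w=\sum_A w_A\hat\beta_A, \tag{2}$$

which also contains least squares model averaging (Hansen, 2007) and complete subset regression (Elliott et al., 2013). A graph of treewidth $t$ can be enlarged to a decomposable graph with cliques of size at most $t+1$. Could other weights make the biases cancel with smaller fits? If not, must the smaller fits at least capture some of the signal?

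Several lines of work are close to these questions. Signed sums over cliques and separators appear as standard imsets (Studený, 2005), which Kashimura and Takemura (2015) extended to undirected graphs through triangulations. Without a graph, small subsets of Gaussian features can be arbitrarily misleading (Cover & Van Campenhout, 1977). Eigenvalue conditions limit such behaviour in regression (Das & Kempe, 2011).

The closest work is that of Kelner et al. (2021). They showed that a preconditioned Lasso succeeds when the treewidth is small, and that every graph of treewidth $t$ supports a design on which it needs $\Omega(t^{1/20})$ observations. Their result concerns a different estimator, and their passage through grid minors loses a power of $t$.

This paper obtains exact thresholds. Theorem 1 shows that fixed weights can remove the bias only if some fit uses more than $t$ vertices. For the second question we allow $m$ covariates at each vertex. For large $m$, Theorem 2 gives the exact worst bias of every convex average, and Theorem 3 shows that a signal can be hidden from all fits on $k$ vertices exactly when $k\le t$. Theorem 4 comes within logarithmic factors of this on every graph with $m=2$, and on planar graphs and bounded-degree expanders with $m=1$. These results concern the small regressions and their sums (2). They are not sample size bounds for arbitrary estimators.

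Section 2.1 fixes the notation. Sections 2.2 and 2.3 treat unbiased sums and hidden signals, and Section 2.4 treats small blocks. Examples are given in Section 3 and a discussion in Section 4.

## 2. Method

### 2.1 Notations

#### 2.1.1 Graphs

Let $G=(V,\mathcal E)$ be an undirected graph with $v$ vertices. A set $W\subseteq V$ is *connected* if it is nonempty and induces a connected subgraph. Two sets *touch* if they share a vertex or are joined by an edge.

A *tree decomposition* assigns a *bag* $C\subseteq V$ to each node of a tree, subject to two rules:

- every edge of $G$ lies in some bag;
- for each $j\in V$, the nodes whose bags contain $j$ form a nonempty subtree $T_j$.

Each edge of the tree carries a *separator* $S$, the intersection of the bags at its ends. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of the largest bag, minus one. It is attained by a decomposition with at most $v$ bags.

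A *bramble* is a family of connected sets that touch pairwise. Its *order* is the least size of a set meeting all its members. Seymour and Thomas (1993) proved that the largest order of a bramble is $\mathrm{tw}(G)+1$.

A graph $H$ is a *minor* of $G$ if its vertices correspond to disjoint connected *branch sets* in $G$, with adjacent vertices corresponding to touching sets. A graph is an *$\alpha$-expander* if at least $\alpha|W|$ edges leave every set $W$ containing at most half of the vertices.

#### 2.1.2 Matrices and Vectors

Each vertex carries $m\ge1$ covariates; the usual graphical model has $m=1$. For $A\subseteq V$, let $\mathbf x_A$ consist of the columns at the vertices of $A$. Let $\mathbb R^A$ be the space of coefficient vectors that vanish at all other vertices. Then

$$\hat\beta_A=[(\mathbf x_A'\mathbf x_A)^{-1}]^\Gamma\,\mathbf x'y\in\mathbb R^A,$$

where $[\cdot]^\Gamma$ fills up with zeros and $\hat\beta_\emptyset=0$. A symmetric matrix is *supported on $G$* if its entries between covariates at distinct non-adjacent vertices are zero.

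For a positive definite $\Sigma=K^{-1}$, put $\langle a,b\rangle=a'\Sigma b$ and $\|a\|^2=\langle a,a\rangle$. In this inner product, let $P_A$ be the orthogonal projection onto $\mathbb R^A$, and let $Q_W$ be the orthogonal projection onto $K\mathbb R^W$. For $\beta\ne0$ define

$$\rho_A=\frac{\|P_A\beta\|^2}{\|\beta\|^2},\qquad q_W=\frac{\|Q_W\beta\|^2}{\|\beta\|^2}.$$

Thus $\rho_A$ is the population $R^2$ of the regression on $A$, divided by that of the full regression.

### 2.2 Unbiased Sums of Small Fits

The following conditions are assumed throughout.

**Condition 1** *The rows of $\mathbf x$ are i.i.d. $\mathcal N(0,\Sigma)$, and $K=\Sigma^{-1}$ is supported on $G$. The errors are i.i.d. with mean $0$ and finite variance $\sigma^2$, and are independent of $\mathbf x$.*

**Condition 2** *The sample size $n$ exceeds the number of covariates in every fit that is used.*

**Lemma 1**

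*(a) $\mathbb E\hat\beta_A=P_A\beta$. Moreover $\mathbb E\|\hat\beta_A\|\le c\,(\|\beta\|+\sigma)$, where $c<\infty$ depends only on $n$ and $m|A|$.*

*(b) $I-P_A=Q_{V\setminus A}$. If $W_1$ and $W_2$ do not touch, then $Q_{W_1}$ and $Q_{W_2}$ have orthogonal ranges and their sum is $Q_{W_1\cup W_2}$.*

*(c) For nonempty $W$, $\|Q_W\beta\|^2=\max\{(\beta'z)^2/z'Kz:\ 0\ne z\in\mathbb R^W\}$.*

*Proof.* Write $y=\mathbf xP_A\beta+\xi$. The entries of $\xi$ are i.i.d. and independent of $\mathbf x_A$, with mean zero and variance at most $\|\beta\|^2+\sigma^2$. Hence $\mathbb E(\hat\beta_A\mid\mathbf x_A)=P_A\beta$ and

$$\mathbb E\big(\|\hat\beta_A-P_A\beta\|^2\mid\mathbf x_A\big)\le(\|\beta\|^2+\sigma^2)\,\mathrm{tr}\{\Sigma_{AA}(\mathbf x_A'\mathbf x_A)^{-1}\}.$$

The trace is that of an inverse standard Wishart matrix, whose diagonal entries have the law $1/\chi^2_{n-m|A|+1}$. There are at least two degrees of freedom, so the square root of the trace is integrable. This gives (a).

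Parts (b) and (c) follow from the identities $\langle a,Kz\rangle=a'z$ and $\langle Kz_1,Kz_2\rangle=z_1'Kz_2$. ∎

We call fixed weights $w$ *unbiased* if $\mathbb E\hat\beta^w=\beta$ for every $\beta$ and every $K$ allowed by Condition 1.

**Proposition 1** *Fixed weights are unbiased if and only if*

$$\sum_{A:\,A\cap W\ne\emptyset}w_A=1\quad\text{for every connected set }W. \tag{3}$$

*Proof.* By Lemma 1(a), unbiasedness means that $\sum_Aw_AP_A=I$ for every $K$. This implies $\sum_Aw_A\rho_A=1$.

Given a connected set $W$, choose one covariate at each of its vertices. Let $\beta$ be the indicator vector of these covariates. Let $L$ be the Laplacian of the subgraph induced by $W$, placed on them, and take $K=I+\lambda L$. Then $\Sigma\beta=\beta$ and $\|\beta\|^2=|W|$.

If $A$ misses $W$, then $\rho_A=0$. Otherwise $A$ contains a chosen covariate $j$, and $\rho_A\ge1/(|W|\Sigma_{jj})$. As $\lambda\to\infty$, $\Sigma$ tends to the Euclidean projection onto $\ker L$. So $\Sigma_{jj}\to1/|W|$ and $\rho_A\to1$. This proves (3).

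Conversely, assume (3). Put $M_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}Q_W$, so that $Q_W=\sum_{U\subseteq W}M_U$ and $M_\emptyset=0$. If $U$ splits into nonempty parts $U_1,U_2$ that do not touch, then $Q_W=Q_{W\cap U_1}+Q_{W\cap U_2}$ for $W\subseteq U$. The alternating sum $M_U$ therefore vanishes. It follows that

$$P_A=Q_V-Q_{V\setminus A}=\sum_{U\text{ connected},\ U\cap A\ne\emptyset}M_U .$$

By (3), $\sum_Aw_AP_A=\sum_UM_U=Q_V=I$. ∎

**Theorem 1** *For every $m\ge1$, unbiased weights supported on sets of at most $k$ vertices exist if and only if $k>\mathrm{tw}(G)$. If $k\le\mathrm{tw}(G)$, any fixed weights on such sets give a nonzero bias at almost every $(K,\beta)$.*

*Proof.* Let $k>\mathrm{tw}(G)$, and take a tree decomposition with bags of size at most $k$. Give weight $+1$ to each bag and $-1$ to each separator, counted with multiplicity. For connected $W$, the union of the subtrees $T_j$, $j\in W$, is a tree. Its nodes are those whose bags meet $W$, and its edges are those whose separators meet $W$. A tree has one more node than it has edges, so (3) holds.

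Now let $k\le\mathrm{tw}(G)$, and take a bramble $W_1,\dots,W_r$ of order greater than $k$. For nonempty $J\subseteq\{1,\dots,r\}$, the set $W_J=\bigcup_{i\in J}W_i$ is connected. Inclusion–exclusion gives

$$\mathbf 1\{A\text{ meets every }W_i\}=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\mathbf 1\{A\cap W_J\ne\emptyset\}.$$

Multiply by $w_A$ and sum over $|A|\le k$. The left side gives $0$. Under (3), the right side would give $\sum_{J\ne\emptyset}(-1)^{|J|+1}=1$. So the weights are not unbiased. The bias is then a nonzero rational function of $(K,\beta)$, and it vanishes only on a null set. ∎

**Remark 1** The weights in the first half of the proof are those of the GLSE for a decomposable graph containing $G$. With a best such graph, the GLSE therefore uses the smallest fits of any unbiased estimator (2) with fixed weights. The expansion over connected sets is the analogue, for projections, of the $I$-measure description of Markov random fields (Yeung et al., 2002).

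### 2.3 Signals Hidden from Small Fits

Theorem 1 leaves open whether smaller fits can make the bias small. The next lemma constructs designs on which they cannot.

**Lemma 2** *Let $L$ and $B$ be supported on $G$, with $L$ positive semidefinite, and put $Z=\ker L$. Suppose that $\beta\ne0$ and $(\beta'z)^2\le z'Bz$ for all $z\in Z$. For every $\delta>0$ there is a positive definite $K$, supported on $G$, such that*

$$q_W\ge\frac{(\beta'z)^2}{z'Bz+\delta z'z}\quad\text{for all }W\subseteq V\text{ and }0\ne z\in Z\cap\mathbb R^W. \tag{4}$$

*Proof.* The matrix $N=B-\beta\beta'+\delta I$ is positive definite on $Z$. On the compact set where $z'z=1$ and $z'Nz\le0$, the form $z'Lz$ is therefore bounded away from zero. So $N+\lambda L$ is positive definite for large $\lambda$.

Take $K=B+\delta I+\lambda L$. Then $K-\beta\beta'$ is positive definite, and Lemma 1(c) with $W=V$ gives $\|\beta\|\le1$. On $Z$ we have $z'Kz=z'Bz+\delta z'z$, so Lemma 1(c) gives (4). ∎

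#### 2.3.1 The Worst Bias of a Model Average

Let the weights be nonnegative with sum $1$. Let $\mathcal D$ be the family of vertex sets of the components of $G-A$, over all $A$ with $w_A>0$. For $D\in\mathcal D$, let $c_D$ be the total weight of the sets $A$ for which $D$ is such a component. Define

$$\vartheta(w)=\max\sum_{D\in\mathcal D}c_D\,(u_0'u_D)^2. \tag{5}$$

The maximum is over unit vectors $u_0$ and $u_D$ in a Euclidean space, with $u_{D_1}\perp u_{D_2}$ whenever $D_1$ and $D_2$ do not touch. This is the weighted Lovász number of the graph on $\mathcal D$ that joins non-touching sets. It is the value of a semidefinite program (Lovász, 1979; Grötschel et al., 1986).

**Theorem 2** *For fixed nonnegative weights with sum $1$,*

$$\sup_{K,\,\beta\ne0}\frac{\|\mathbb E\hat\beta^w-\beta\|}{\|\beta\|}=\sup_{K,\,\beta\ne0}\sum_Aw_A(1-\rho_A)\le\vartheta(w). \tag{6}$$

*Equality holds if every vertex lies in at most $m$ members of $\mathcal D$.*

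*Proof.* We may assume that $\mathcal D$ is nonempty. By Lemma 1,

$$\beta-\mathbb E\hat\beta^w=\sum_Aw_A(I-P_A)\beta=\sum_Dc_DQ_D\beta .$$

The operator applied to $\beta$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. Its norm is therefore its largest Rayleigh quotient. That quotient is $\sum_Aw_A(1-\rho_A)=\sum_Dc_Dq_D$, which proves the identity in (6).

For the inequality, work in the inner product $\langle\cdot,\cdot\rangle$ and take $u_0=\beta/\|\beta\|$ and $u_D=Q_D\beta/\|Q_D\beta\|$. If $Q_D\beta=0$, take $u_D$ in a new direction orthogonal to all the others. These vectors are feasible in (5) by Lemma 1(b), and $\langle u_0,u_D\rangle^2=q_D$.

For equality, take optimal vectors in (5). At each vertex $j$, reserve a separate coordinate $z_{jD}$ for each $D$ containing $j$. Define

$$z'Lz=\sum_{D}\ \sum_{\{i,j\}\in\mathcal E,\ i,j\in D}(z_{iD}-z_{jD})^2+(\text{the squares of all unreserved coordinates}).$$

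Each $D$ is connected. So $z\in Z$ exactly when the unreserved coordinates vanish and $z_{jD}$ has a common value $a_D$ for all $j\in D$.

Choose a vertex $j_D$ in each $D$. For each unordered pair of distinct touching sets $D_1,D_2$, choose $i\in D_1$ and $j\in D_2$ that are equal or adjacent. Put

$$z'Bz=\sum_Dz_{j_DD}^2+2\sum_{\{D_1,D_2\}\text{ touching}}(u_{D_1}'u_{D_2})\,z_{iD_1}z_{jD_2},\qquad \beta'z=\sum_D(u_0'u_D)\,z_{j_DD}.$$

Both $L$ and $B$ are supported on $G$, and $\beta\neq0$ because $\vartheta(w)>0$.

For $z\in Z$, write $h=\sum_Da_Du_D$. Non-touching sets have orthogonal vectors, so $z'Bz=h'h$. Also $\beta'z=u_0'h$. Hence $(\beta'z)^2\le z'Bz$, and Lemma 2 applies. The vector with $a_D=1$ and all other values zero lies in $Z\cap\mathbb R^D$, so

$$q_D\ge\frac{(u_0'u_D)^2}{1+\delta v}.$$

Sum with the weights $c_D$ and let $\delta\to0$. ∎

#### 2.3.2 The Suppression Number

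We say that a signal can be *hidden from $k$ vertices* if, for every $\eta>0$, there are an allowed $K$ and a vector $\beta\ne0$ with $\rho_A\le\eta$ for all $|A|\le k$. The *suppression number* $s_m(G)$ is the largest such $k$.

**Theorem 3** *For every $m$, $K$ and $\beta\ne0$, some set $A$ of at most $\mathrm{tw}(G)+1$ vertices has $\rho_A\ge1/v$. Hence $s_m(G)\le\mathrm{tw}(G)$. If $m\ge2^v$, then*

$$s_m(G)=\mathrm{tw}(G).$$

*Proof.* Take an optimal tree decomposition with at most $v$ bags. Its weights are unbiased, so $\sum_C\rho_C-\sum_S\rho_S=1$. Some bag therefore has $\rho_C\ge1/v$.

For the converse, put $k=\mathrm{tw}(G)$ and give equal positive weights to all sets of at most $k$ vertices. Take a bramble of order $k+1$. Each such set $A$ misses a member of the bramble. Let $D_A$ be the component of $G-A$ containing that member. The sets $D_A$ touch pairwise.

In (5) we may therefore take $u_D=u_0$ for all sets $D_A$, and take the remaining vectors orthogonal to each other and to $u_0$. This gives $\vartheta(w)\ge\sum_Aw_A=1$. Since $|\mathcal D|\le2^v\le m$, Theorem 2 shows that $\sum_Aw_A\rho_A$ can be made arbitrarily small. ∎

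Hidden signals also defeat weights chosen from the data.

**Corollary 1** *Fix $k\le s_m(G)$, $n>km$, $\sigma$ and $M<\infty$. For every $\eta>0$ there are $K$ and $\beta$, with $\|\beta\|=1$, having the following property. Every estimator $\tilde\beta=\sum_{|A|\le k}\hat w_A\hat\beta_A$ with data-dependent weights $|\hat w_A|\le M$ satisfies $\|\mathbb E\tilde\beta-\beta\|\ge1-\eta$.*

*Proof.* Since $\hat\beta_A\in\mathbb R^A$,

$$|\langle\hat\beta_A,\beta\rangle|=|\langle\hat\beta_A,P_A\beta\rangle|\le\rho_A^{1/2}\|\hat\beta_A\|.$$

By Lemma 1(a), $\mathbb E\|\hat\beta_A\|$ is bounded uniformly over all $K$ and all $\beta$ of norm one. Taking every $\rho_A$ small enough gives $|\langle\mathbb E\tilde\beta,\beta\rangle|\le\eta$. Then $\|\beta-\mathbb E\tilde\beta\|\ge\langle\beta-\mathbb E\tilde\beta,\beta\rangle\ge1-\eta$. ∎

**Remark 2** The zero estimator has bias of norm $1$, so in the worst case these estimators do no better. The corollary covers best subset regression and forward selection with at most $k$ vertices. It also covers the GLSE with any data-selected decomposable graph whose cliques have at most $k$ vertices, since its weights are bounded by $v$.

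**Remark 3** The design in Theorem 3 adapts replicated secret sharing (Maurer, 2006). The signal is a sum of shares, each copied along a connected set. Any two shares meet at a vertex or across an edge, so the square of their sum is a form supported on $G$. Yet every small set of vertices misses a share.

### 2.4 One or Two Covariates per Vertex

Theorem 3 uses very large blocks. A different construction avoids them.

**Lemma 3** *If $H$ is a minor of $G$, then $s_1(H)\le s_1(G)$.*

*Proof.* Put $k=s_1(H)$. Take $K_H$ and $\beta_H$ on $H$ with $\|\beta_H\|=1$ and $\rho_A\le\eta<1$ for all $|A|\le k$. By Lemma 1(c), $(\beta_H'a)^2\le a'K_Ha$ for all $a$.

Let $z'Lz$ be the sum of $(z_i-z_j)^2$ over edges inside branch sets, plus the squares of the coordinates outside all branch sets. A vector $z\in Z$ is determined by the vector $a$ of its values on the branch sets. Choose one vertex in each branch set, and one edge of $G$ for each edge of $H$. Copying the entries of $K_H$ and $\beta_H$ to these places gives $B$ and $\beta$ with $z'Bz=a'K_Ha$ and $\beta'z=\beta_H'a$ on $Z$.

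A set $A$ of at most $k$ vertices of $G$ meets at most $k$ branch sets. By Lemma 1, some $a\ne0$ vanishes on these branch sets and has $(\beta_H'a)^2\ge(1-\eta)a'K_Ha$. The corresponding $z$ lies in $\mathbb R^{V\setminus A}$. There are finitely many sets $A$, so Lemma 2 with small $\delta$ gives $\rho_A\le2\eta$ for all of them. ∎

A *linear circuit* is a list of real variables. The first $d$ are inputs, and each later one is a fixed linear combination of at most two earlier ones. The graph of the circuit joins each variable to those from which it is computed, and joins those to each other.

**Lemma 4** *Let $\mathcal F$ be a $d$-dimensional space of real analytic functions on $\mathbb R$. Suppose that a linear circuit takes the coordinates of $f\in\mathcal F$ as inputs and has $f(\tau_1),\dots,f(\tau_N)$ among its variables. Suppose also that for every $\tau$ there are numbers $\gamma_i(\tau)$ with*

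$$f(\tau)^2=\sum_{i=1}^N\gamma_i(\tau)f(\tau_i)^2\quad\text{for all }f\in\mathcal F. \tag{7}$$

*Then the graph $H$ of the circuit has $s_1(H)\ge d-1$.*

*Proof.* Let $z'Lz$ be the sum of the squared residuals of the equations defining the circuit. Then $L$ is supported on $H$, and $Z$ consists of the vectors $z(f)$ of values computed from $f\in\mathcal F$.

For each set $A$ with $|A|\le d-1$, choose $f_A\ne0$ such that $z(f_A)$ vanishes on $A$. Finitely many nonzero analytic functions have only countably many zeros in total. So there is a point $\tau$ with $f_A(\tau)\ne0$ for every $A$.

Choose $\beta$ with $\beta'z(f)=f(\tau)$. By (7) there is a diagonal $B$ with $z(f)'Bz(f)=f(\tau)^2$. Apply (4) with $W=V\setminus A$ and $z=z(f_A)$. It gives $1-\rho_A\to1$ as $\delta\to0$. ∎

**Theorem 4** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $G$ has the $g\times g$ grid as a minor, $g\ge2$, then $s_1(G)\ge\lfloor(g-2)/4\rfloor$.*

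*(b) If $G$ is an $\alpha$-expander with $0<\alpha<1$, $v\ge2$ and maximum degree at most $\Delta$, then*

$$s_1(G)+1\ge c\,(\alpha/\Delta)^C\,v/\log^2v .$$

*(c) Every graph of sufficiently large treewidth $t$ has $t/\log^Ct\le s_2(G)\le t$.*

*Proof.* (a) Put $d=\lfloor(g+2)/4\rfloor$, and let $\mathcal F$ be the polynomials of degree less than $d$. Lagrange interpolation of $f^2$ at $0,\dots,2d-2$ gives (7). Let $f_j$ be the $j$th forward difference of $f$, so that $f_d=0$. Starting from the inputs $f_j(0)$, compute

$$f_j(i+1)=f_j(i)+f_{j+1}(i).$$

The variables are indexed by $(i,j)$ with $0\le i\le2d-2$ and $0\le j\le d-1$. Every edge of the circuit graph lies within a triple $\{(i,j),(i,j+1),(i+1,j)\}$.

Map $(i,j)$ to the two grid points in row $i$ and columns $i+2j$ and $i+2j+1$. These branch sets are disjoint, and those of each triple touch pairwise. They occupy $2d-1$ rows and $4d-2\le g$ columns. Lemmas 3 and 4 give $s_1(G)\ge d-1$.

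(b) Let $d=2r+1\ge3$, and let $\mathcal F$ be the real trigonometric polynomials of degree at most $r$. Take a power of two $N$ with $4r<N\le8r$. Interpolation of $f^2$ at the $N$ points $2\pi i/N$ gives (7). The fast Fourier transform, written in real and imaginary parts, computes the values of $f$ at these points. Its circuit graph has $O(d\log d)$ vertices and edges.

By Theorem 1.1 of Chuzhoy and Nimavat (2019), there is an absolute constant $c_0$ such that $G$ contains as a minor every graph with at most $(\alpha/\Delta)^{c_0}v/(c_0\log v)$ vertices and edges in total. We may therefore take $d$ of order $(\alpha/\Delta)^{c_0}v/\log^2v$ and apply Lemmas 3 and 4. If no $d\ge3$ is available, the bound follows from $s_1(G)\ge0$ by taking $c$ small.

(c) Let $G^{(2)}$ have two adjacent copies of each vertex of $G$, with all copies of adjacent vertices joined. The model on $G$ with $m=2$ is the model on $G^{(2)}$ with $m=1$. Hence $s_2(G)\ge\lfloor s_1(G^{(2)})/2\rfloor$. We use two known results.

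- The strong path-of-sets theorem of Chekuri and Chuzhoy (2016) gives an absolute constant $c_1$ with the following property. If $p,\ell>2$ and $t\ge c_1p(\ell\log t)^{c_1}$, then $G$ contains $p$ disjoint paths and $\ell$ disjoint vertex sets $S_1,\dots,S_\ell$, each containing one marked vertex of each path. Within each $S_i$, any two disjoint sets of marked vertices of equal size can be perfectly matched by vertex-disjoint paths.
- For even $p$, Khandekar et al. (2009) give a randomized rule for choosing successive bisections of $p$ points. Whichever perfect matching across each bisection is returned, the union of $O(\log^2p)$ matchings is, with positive probability, a multigraph with expansion at least $1/2$.

Take $\ell$ to be a sufficiently large multiple of $\log^2t$, and take the largest admissible even $p$. Then $p\ge t/\log^{O(1)}t$. Use the $p$ paths as the points, and realize the $i$th matching inside $S_i$.

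Place the $p$ paths in the first copy of $G$ and all the matching paths in the second. This exhibits the union of the matchings as a minor of $G^{(2)}$. After parallel edges are merged, it is a $1/(2\ell)$-expander on $p$ vertices with maximum degree at most $\ell$. Part (b) and Lemma 3 give the lower bound. The upper bound is in Theorem 3. ∎

**Remark 4** Graphs excluding a fixed minor, such as planar graphs, have grid minors of side proportional to their treewidth (Demaine & Hajiaghayi, 2008). For them $s_1(G)+1$ has the same order as $t+1$. Every graph has a grid minor of side $t^{1/9}/\log^{O(1)}t$ (Chuzhoy & Tan, 2021). So $s_1$ is bounded on a class of graphs if and only if treewidth is.

**Remark 5** Squaring a secret through polynomial evaluations goes back to Ben-Or et al. (1988). Goudarzi et al. (2018) combined a random evaluation point with the fast Fourier transform to protect circuits against leakage. Singular quadratic forms on triangulated grids, and their transfer through minors, were used by Colin de Verdière (1998) and Kelner et al. (2021). The embedding of an expander in part (c) is standard; see Hatzel et al. (2022).

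## 3. Results

This section illustrates the theorems by exact calculations, all with $m=1$.

### 3.1 Two Small Designs

Let $G$ be the cycle on $\{1,2,3,4\}$, which has treewidth $2$. Let $J$ be symmetric, with $J_{12}=J_{23}=J_{34}=1$, $J_{14}=-1$ and zeros elsewhere. Since $J^2=2I$, the covariance $\Sigma=I+rJ$ with $0<r<1/\sqrt2$ has inverse $(I-rJ)/(1-2r^2)$, which is supported on $G$.

For $\beta=(1,-r,0,r)'$ we have $\Sigma\beta=(1-2r^2,0,0,0)'$, and hence

$$\max_{|A|\le2}\rho_A=\frac{1-2r^2}{1-r^2},\qquad\rho_{\{1,2,4\}}=1 .$$

At $r=0.7$, no correlation exceeds $0.7$ in absolute value. Yet every pair of covariates explains less than 4% of the signal.

Next consider the equal average of the $v$ fits that each omit one covariate. Here $\mathcal D$ consists of singletons, so equality holds in Theorem 2 with $m=1$. The worst relative bias is the ordinary Lovász number of the complement of $G$, divided by $v$. For the five-cycle it is $1/\sqrt5$.

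### 3.2 Suppression Numbers of Particular Graphs

On a complete graph with $r$ vertices, apply Lemma 2 with $L=0$, $\beta=(1,\dots,1)'$ and $B=\beta\beta'$, taking coordinate vectors for $z$. This gives $s_1=r-1$. By Lemma 3 and Theorem 3, $s_1(G)=\mathrm{tw}(G)$ for every decomposable graph and every cycle. The equality does not hold in general.

The Wagner graph has vertex set $\mathbb Z_8$, with $j$ adjacent to $j\pm1$ and $j+4$. Its treewidth is $4$ (Arnborg et al., 1990).

**Proposition 2** *The Wagner graph has $s_1=3$.*

*Proof.* The pairs $\{0,1\},\{2,3\},\{4,5\},\{6,7\}$ give a complete minor on four vertices, so $s_1\ge3$.

Suppose that $\rho_A\to0$ for all $|A|\le4$ along a sequence of designs. Then $q_W\to1$ for all $|W|=4$. The four non-neighbours of $j$ do not touch $j$, so Lemma 1(b) gives $q_{\{j\}}\to0$. The only edge within $\{j,j+1,j+3,j+6\}$ is $\{j,j+1\}$, so $q_{\{j,j+1\}}\to1$.

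Let $u_j$ be the $j$th column of $K$, scaled so that $\|u_j\|=1$, and put $r_j=\langle u_j,u_{j+1}\rangle$. The Gram matrix of $u_j$ and $u_{j+1}$ has least eigenvalue $1-|r_j|$. Therefore

$$(1-|r_j|)\,q_{\{j,j+1\}}\le q_{\{j\}}+q_{\{j+1\}},$$

and $|r_j|\to1$. But $u_0\perp u_2$, so Bessel's inequality for $u_1$ gives $r_0^2+r_1^2\le1$. This is a contradiction. ∎

On this graph, fits on at most four covariates cannot be combined with fixed weights without bias. Nevertheless, one of them always explains a share of the signal that is bounded away from zero. Table 1 collects the values.

Table 1. Treewidth and suppression number with one covariate per vertex.

| Graph | $\mathrm{tw}(G)$ | $s_1(G)$ |
|---|---|---|
| Decomposable, largest clique of size $\omega$ | $\omega-1$ | $\omega-1$ |
| Cycle | $2$ | $2$ |
| Wagner graph | $4$ | $3$ |
| $g\times g$ grid, $g\ge2$ | $g$ | between $\lfloor(g-2)/4\rfloor$ and $g$ |
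| Expander with fixed $\alpha$ and $\Delta$ | of order $v$ | at least of order $v/\log^2v$ |

## 4. Discussion

The clique size required by the GLSE might appear to be a by-product of its formula. For Gaussian graphical designs we have shown that, once the best decomposable graph is chosen, no other fixed weights can reduce it. For large blocks the same number marks the point below which all the regressions can miss the signal together.

The results have two restrictions. First, the hidden signals are worst cases, and their designs become ill-conditioned as $\eta\to0$. Second, (2) applies one weight to a whole fit. An estimator that keeps only the $j$th coefficient from the fit on $j$ and its neighbours lies outside this family. It is unbiased by Lemma 1, whatever the treewidth.

We have not determined $s_1(G)$ for general graphs. Proposition 2 shows that it differs from treewidth, and our general lower bound is only a power of $t$. Whether Theorem 4(c) remains true with one covariate per vertex is left open.
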